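\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\cale}{\mathcal{E}}
\newcommand{\calt}{\mathcal{T}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\score}{\mathit{score}}
\newcommand{\etalchar}[1]{$^{#1}$}

\title{A Short Proof of Search Equivalence for\\ Collapsing Electoral Control Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
Two electoral control types collapse if they can be carried out successfully on exactly the same inputs. Carleton et al.~\cite{svs} studied the collapsing pairs found in~\cite{hhm,sct}. They proved that a successful attack of either type can be converted in polynomial time into one of the other, using a winner oracle for the pairs that collapse under every election system. For plurality, veto, and approval, they also classified the search problems of these pairs as polynomial-time computable or SAT-equivalent. We give a short, self-contained proof of both results at full strength. One rule handles the seven general pairs: move to the first round the last election in which the focus candidate took part. For all the other pairs, a partition that works for both types can be computed from the instance alone. All the hardness results come from a single construction, with one score calculation covering plurality and veto under both tie-handling rules. The only outside results used are the NP-completeness of SAT and of Independent Set.
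\end{abstract}

\section{Introduction}

The organizer of an election can sometimes change its outcome by splitting the candidates or the voters into two groups and holding a preliminary round. Such ``control'' attacks have been studied computationally since the work of Bartholdi, Tovey, and Trick~\cite{btt}. They come in many types, and some types with different definitions turn out to succeed on the same inputs. Hemaspaandra, Hemaspaandra, and Menton~\cite{hhm} found seven such collapsing pairs that do not depend on the election system. Carleton et al.~\cite{sct} found more for veto, for approval, and for systems satisfying certain axioms.

An attacker needs an actual partition, and equality of two decision problems does not by itself say how to turn a partition for one into a partition for the other. In a second paper, Carleton et al.~\cite{svs} proved that for all these pairs the conversion takes polynomial time, given a winner oracle in the general cases. They also determined the search complexity of each pair for plurality, veto, and approval. Their proof treats 22 directed reductions one at a time, and it draws on proofs, algorithms, and hardness results from three earlier papers.

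We reprove their result from three statements, each proved directly from the definitions.
\begin{enumerate}
\item For the types in the general collapses, finding an attack amounts to finding a set of candidates among whom the focus candidate would be eliminated (Lemma~\ref{l:trap}).
\item For each remaining group of collapsing types, one easily computed partition succeeds for the whole group whenever any attack in the group succeeds (Lemma~\ref{l:fixed}). This gives the collapse, the reductions, and, for veto and approval, the search algorithms all at once.
\item For plurality and veto, deciding whether a set as in item~1 exists is NP-hard. We build an election in which the lead of a rival over the focus candidate is, up to a fixed offset, the number of absent vertices of a graph minus the number of edges among them (Proposition~\ref{p:hard}).
\end{enumerate}

\section{Preliminaries}

The model and the definitions are those of~\cite{svs}.

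\subsection{Elections and Election Systems}

An election $(C,V)$ has a finite candidate set $C$ and a finite multiset $V$ of votes, listed one by one. For $D\subseteq C$, the election $(D,V)$ uses the votes restricted to $D$. An election system $\cale$ assigns to each election a possibly empty subset of its candidates, the winners. The winner problem $W_\cale$ asks whether a given candidate wins a given election.

In our three concrete systems, the candidates with the highest score win. In \emph{plurality} and \emph{veto}, a vote is a linear order. A plurality vote gives one point to its first candidate, and a veto vote gives one point to everyone except its last candidate. In \emph{approval}, a vote approves any set of candidates and gives each of them one point.

A system has \emph{Property~$\alpha$} if each winner of an election $(C,V)$ wins $(D,V)$ for every $D\subseteq C$ containing it. \emph{Unique-$\alpha$} is the same condition with unique winning in both places. A system is \emph{strongly voiced} if every election with a candidate has a winner. Approval has all three properties, since it elects the highest scorers and a candidate's score does not depend on who else runs.

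\subsection{Control Types and Collapses}

A candidate \emph{survives} an election under the ties-promote rule (TP) if it is a winner, and under the ties-eliminate rule (TE) if it is the unique winner.

\begin{definition}
An instance is a triple $I=(C,V,p)$ with $p\in C$. A partition, either part of which may be empty, selects finalists through first-round elections in one of three ways.
\begin{enumerate}
\item Partition of voters (PV): for a partition $(V_1,V_2)$ of $V$, the finalists are the survivors of $(C,V_1)$ and those of $(C,V_2)$.
\item Run-off partition of candidates (RPC): for a partition $(C_1,C_2)$ of $C$, the finalists are the survivors of $(C_1,V)$ and those of $(C_2,V)$.
\item Partition of candidates (PC): for a partition $(C_1,C_2)$ of $C$, the finalists are the survivors of $(C_1,V)$ and all members of $C_2$.
\end{enumerate}
If $F$ is the set of finalists, the \emph{overall winners} are the winners of the final round $(F,V)$. The goal of constructive control (CC) is that $p$ be an overall winner (NUW) or the unique overall winner (UW). The goal of destructive control (DC) is the negation of the corresponding constructive goal. A partition that achieves the goal is a \emph{solution}.
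\end{definition}

A control type is named by these choices, as in $\cale$-DC-PC-TE-UW\@. We omit $\cale$ when it is clear, and we use braces to list several types at once. Two types \emph{collapse} if the same instances have solutions.

Table~\ref{t:rows} lists the collapses of~\cite{hhm,sct} for which~\cite{svs} proves search equivalence. Any two types in one row form a collapsing pair. We do not assume this, as it will follow from our proofs.\footnote{The preliminaries of~\cite{svs} also list DC-RPC-TP-UW as collapsing with row~3 under Unique-$\alpha$. The search results there include that type only for approval (row~5), and Unique-$\alpha$ alone is in fact not enough. Let the lexicographically first candidate win if one or two candidates run, and let the first two win if more run. This system satisfies Unique-$\alpha$. If $p$ is the first of three candidates, then $(\emptyset,C)$ solves DC-PC-TP-UW\@. But every RPC-TP final round consists of $p$ and one other candidate, so $p$ wins it uniquely.}

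\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|l|l}
Row & Election System & Control Types\\\hline
1 & any & DC-\{PC, RPC\}-TP-NUW\\
2 & any & DC-\{PC, RPC\}-TE-\{UW, NUW\}\\\hline
3 & any with Unique-$\alpha$ & DC-PC-\{TE, TP\}-UW\\
4 & any strongly voiced with Property~$\alpha$ & CC-\{PC, RPC\}-TP-UW\\
5 & approval & those of row~2, and DC-\{PC, RPC\}-TP-UW\\
6 & approval & CC-\{PC, RPC\}-TP-NUW\\
7 & approval & CC-\{PC, RPC\}-TE-UW\\
8 & approval & CC-\{PC, RPC\}-TE-NUW\\
9 & approval or veto & DC-PV-TE-\{UW, NUW\}\\\hline
\end{tabular}
\caption{The groups of collapsing control types. Each row is read with one fixed election system.}
\label{t:rows}
\end{table}

\subsection{Search Problems and Their Interreductions and Complexity}

\begin{definition}
Two collapsing types for a system $\cale$ are \emph{polynomially search-equivalent} if, in each direction, a polynomial-time algorithm given an instance $I$ and any solution of $I$ for one type outputs a solution of $I$ for the other. If the algorithms may use $W_\cale$ as an oracle, the types are polynomially search-equivalent \emph{with respect to $\cale$}.
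\end{definition}

The two notions coincide when $W_\cale\in\p$, as holds for plurality, veto, and approval.

A \emph{solver} for a type (a ``refinement'' in~\cite{svs}) is a function that returns a solution if its input has one, and $\perp$ otherwise. Search equivalence thus turns any solver for one type into a solver for the other. The search problem is \emph{polynomial-time computable} if some solver is. It is \emph{NP-hard} if $\np\subseteq\p^f$ for every solver $f$, and \emph{NP-easy} if some solver is computable in polynomial time with a SAT oracle. It is \emph{SAT-equivalent} if it is both NP-hard and NP-easy. Our algorithms return $\perp$ on malformed inputs.

\section{Related Work}

Theorems~\ref{t:equiv} and~\ref{t:concrete} are due to Carleton et al.~\cite{svs}, whose proof is the only earlier one we know. It gives six directed reductions for rows~1 and~2 and sixteen for the other rows, most of the latter obtained by inspecting eight proofs in~\cite{sct}. Its classification imports immunity results from~\cite{hhr,sct}, and three algorithms and three NP-completeness theorems from Hemaspaandra, Hemaspaandra, and Rothe~\cite{hhr} and Maushagen and Rothe~\cite{mr}. It adapts a fourth algorithm and a fourth hardness proof from~\cite{hhr}, and then uses transfer propositions to reach the remaining types.

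Several ideas that we keep come from this literature. The characterization by candidate subsets in Lemma~\ref{l:trap} underlies the collapses of~\cite{hhm} and has precursors in~\cite{hhr,fhhr}. The same move appears, case by case, in the reductions of~\cite{svs}. In Lemma~\ref{l:fixed}, the use of immunity and trivial partitions follows~\cite{hhr,sct}, and isolating $p$ follows~\cite{hhr,svs}. Guessing two rivals for approval voter partition goes back to~\cite{hhr}. Veto voter partition was settled in~\cite{mr,sct}, and we claim no novelty for the split used. The saving in these two lemmas comes from proving one partition correct for a whole row, so that collapses, reductions, and algorithms need no separate arguments.

The main new ingredient is Construction~\ref{c:graph}, which replaces all four hardness results. Like the Hitting Set reduction for plurality in~\cite{hhr}, it has two leading candidates who gain points when certain other candidates are absent. Bui et al.~\cite{bcln} use that earlier reduction for the closely related problem of destructive control by unlimited candidate deletion. Betzler and Uhlmann~\cite{bu} reduce graph problems to plurality candidate control with a bound on the number of changes.

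Chavrimootoo et al.~\cite{axiom} have since found further decision collapses for other systems. Those lie outside the theorem of~\cite{svs}, and we do not treat them.

\section{Results}

We first prove the search equivalences and then classify the concrete search problems.

\subsection{Search Equivalences}

Fix an instance $(C,V,p)$ and a tie-handling rule. A \emph{trap} is a set $D$ with $p\in D\subseteq C$ such that $p$ does not survive $(D,V)$.

\begin{lemma}\label{l:trap}
Let $\cale$ be any election system and let $\calt$ be a type in row~1 or~2. If $D$ is a trap under the tie-handling rule of $\calt$, then $(D,C-D)$ is a solution for $\calt$. Conversely, from any solution for $\calt$, such a trap can be computed in polynomial time with oracle $W_\cale$.
\end{lemma}

\begin{proof}
The partition $(D,C-D)$ eliminates $p$ in the first round.

Conversely, run the two-stage election given by a solution, and let $D$ be the candidate set of the last election in which $p$ takes part. If this is a first-round election, then $p$ did not survive it. If it is the final round, then $p$ is not a winner of it (row~1) or not its unique winner (row~2), which again says that $p$ does not survive $(D,V)$.
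\end{proof}

\begin{lemma}\label{l:fixed}
Consider one of rows~3--9, or row~1 for approval. From an instance $I$ one can compute in polynomial time, with no oracle, a partition $S(I)$ with the following property: if $I$ has a solution for some type in the row, then $S(I)$ is a solution for every type in the row.
\end{lemma}

\begin{proof}
Suppose $I=(C,V,p)$ has a solution for some type in the row, and let $M$ be the set of winners of $(C,V)$. Under a candidate partition, every election held has the form $(D,V)$ with $D\subseteq C$. So the following hold for every candidate partition, under both PC and RPC.
\begin{itemize}
\item[(a)] With Unique-$\alpha$, if $M=\{p\}$ then $p$ is the unique overall winner.
\item[(b)] With Property~$\alpha$ and TP, all members of $M$ are overall winners. For approval they are the only ones, since everyone else has a lower score.
\end{itemize}

\emph{Row 3: take $(\emptyset,C)$.} By~(a), $M\neq\{p\}$, and this partition makes $(C,V)$ the final round.

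\smallskip
\emph{Row 4: take $(C,\emptyset)$.} By~(b), $M\subseteq\{p\}$, so $M=\{p\}$ because the system is strongly voiced. Thus $p$ is the only finalist, and it wins by~(b).

\smallskip
\emph{Row 5: take $(C,\emptyset)$.} By~(a), $M\neq\{p\}$. Under TE this partition eliminates $p$, and under TP the set of overall winners is $M$ by~(b).

\smallskip
\emph{Rows 1 and 6 for approval: take $(C,\emptyset)$.} By~(b), all partitions give the same overall winners.

\smallskip
\emph{Rows 7 and 8: take $(C-\{p\},\{p\})$.} Under both PC and RPC, the finalists are $p$ and the unique winner $q$ of $(C-\{p\},V)$, if there is one. Suppose this partition fails. Then $q$ exists and $\score(q)\geq\score(p)$, with strict inequality in row~8. Now consider the assumed solution. In it $p$ is a finalist, so $p$ did not meet $q$ in the first round. Since $q$ outscores all candidates outside $\{p,q\}$, it is a finalist too. But then $p$ misses its goal, a contradiction.

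\smallskip
\emph{Row 9.} Call a voter partition \emph{blocking} if $p$ survives neither first-round election. A blocking partition solves both types, so it suffices to find one.

For approval, one exists. Indeed, if the assumed solution is not blocking, then $p$ reaches the final round and does not win it uniquely. So some $q\neq p$ has at least as many approvals as $p$ in $V$. As $q$ also ties $p$ when there are no votes, $(V,\emptyset)$ is blocking.

Now $(V_1,V_2)$ is blocking exactly if there are $a,b\in C-\{p\}$, possibly equal, such that $a$ scores at least as much as $p$ in $V_1$ and $b$ does so in $V_2$. For fixed $a$ and $b$, sort the votes into at most eight classes according to which of $p,a,b$ they approve. The condition depends only on how many votes of each class go into $V_1$. So try every pair $(a,b)$ and each of the at most $(\|V\|+1)^8$ choices of these numbers, and output the first blocking partition found. (On instances where none is found, output $(V,\emptyset)$.)

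Veto with $\|C\|\leq 2$ has the same winners in every round as approval with each vote approving only its first choice in $C$, so it is already covered. If $\|C\|\geq3$, choose distinct $a,b\in C-\{p\}$. Put the votes that rank $a$ last into $V_2$ and the rest into $V_1$. Then $a$ is never last in $V_1$ and $b$ is never last in $V_2$. Each is therefore a winner there, and the partition is blocking.
\end{proof}

\begin{theorem}[\cite{svs}]\label{t:equiv}
Any two types in the same row of Table~\ref{t:rows}, for a system $\cale$ as specified in that row, collapse. In rows~1 and~2 they are polynomially search-equivalent with respect to $\cale$, and hence polynomially search-equivalent if $W_\cale\in\p$. In rows~3--9 they are polynomially search-equivalent, whatever the complexity of $W_\cale$.
\end{theorem}

\begin{proof}
Suppose we are given $I$ and a solution for one type in the row. In rows~1 and~2, compute a trap $D$ and output $(D,C-D)$. The types of the row share a tie-handling rule, so by Lemma~\ref{l:trap} this solves them all. In rows~3--9, output the partition $S(I)$ of Lemma~\ref{l:fixed}.
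\end{proof}

\subsection{Concrete Search Complexities}

Lemma~\ref{l:fixed} already supplies the polynomial-time algorithms. For the hard cases, Lemma~\ref{l:trap} lets us forget the two-stage election and look only at traps.

\begin{proposition}\label{p:hard}
For plurality and for veto, under either tie-handling rule, it is NP-hard to decide whether an instance has a trap.
\end{proposition}

\begin{proof}
We reduce from the NP-complete problem Independent Set~\cite{gj}: given a graph $G=(B,E)$ and an integer $t$ with $1\leq t\leq\|B\|$, are there $t$ pairwise nonadjacent vertices? For $Y\subseteq B$, let $e(Y)$ be the number of edges with both ends in $Y$. The answer is yes exactly if
\begin{equation}\label{e:is}
\|Y\|-e(Y)\geq t\quad\text{for some }Y\subseteq B.
\end{equation}
Indeed, an independent set has $e(Y)=0$, and any $Y$ becomes independent after deleting one end of each edge inside it.

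\begin{construction}\label{c:graph}
Let $C=B\cup\{p,w\}$, where $p$ and $w$ are new. Put $k=t$ for TE and $k=t-1$ for TP\@. For $A\subseteq B$ and $\{x,y\}=\{p,w\}$, define the vote
\[
[A;\,x>y]=
\begin{cases}
A>x>y>(B-A) & \text{for plurality,}\\
(B-A)>x>y>A & \text{for veto,}
\end{cases}
\]
where a set stands for its members in a fixed order. The collection $V$ has two parts.
\begin{enumerate}
\item \emph{Main votes:} one vote $[\{v\};\,w>p]$ for each vertex $v$, one vote $[\{u,v\};\,p>w]$ for each edge $\{u,v\}$, and $k$ votes $[\emptyset;\,p>w]$.
\item \emph{Padding:} for each vertex $v$, there are $N=\|B\|+\|E\|+k+1$ copies of each of
\[
p>w>(B-\{v\})>v\qquad\text{and}\qquad w>p>(B-\{v\})>v.
\]
\end{enumerate}
\end{construction}

The construction takes polynomial time. Fix $D$ with $p\in D\subseteq C$, let $Y=B-D$ be the set of absent vertices, and consider the scores in $(D,V)$.

First, $p$ outscores every vertex $v\in D$. Every padding vote ranks $p$ above $v$, so none gives $v$ more than $p$. At least $N$ of them rank $p$ first and $v$ last, and under either system these give $p$ one point more than $v$. There are fewer than $N$ main votes to make up the difference. Hence $D$ is a trap exactly if $w\in D$ and $\score(w)-\score(p)$ is at least $0$ (for TE) or at least $1$ (for TP).

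Now let $w\in D$. The padding is symmetric in $p$ and $w$. If $A\subseteq Y$, the vote $[A;\,x>y]$ gives $x$ one point more than $y$, because $x$ is first (plurality) or $y$ is last (veto). Otherwise a member of $A$ holds that position, and $x$ and $y$ get the same number of points. Summing over the main votes gives
\[
\score(w)-\score(p)=\|Y\|-e(Y)-k.
\]
By the choice of $k$, then, $D$ is a trap exactly if $\|Y\|-e(Y)\geq t$. Every $Y\subseteq B$ arises, from $D=C-Y$, so a trap exists exactly if~\eqref{e:is} holds.
\end{proof}

\begin{theorem}[\cite{svs}]\label{t:concrete}
\leavevmode
\begin{enumerate}
\item For approval, the search problem of every type in Table~\ref{t:rows} is polynomial-time computable. The same holds for veto in row~9.
\item For plurality and veto, the search problem of every type in rows~1 and~2 is SAT-equivalent.
\end{enumerate}
\end{theorem}

\begin{proof}
For these systems we can test in polynomial time whether a partition is a solution.

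1. Lemma~\ref{l:fixed} covers all these types, since row~5 contains row~2. Return $S(I)$ if it is a solution, and $\perp$ otherwise.

2. By Lemma~\ref{l:trap}, one call to any solver tells whether a trap exists, so the search problem is NP-hard by Proposition~\ref{p:hard}. For NP-easiness, encode a partition with one bit per candidate. Whether a given prefix extends to a solution is an NP question. So with a SAT oracle we can decide whether a solution exists and, if so, find one bit by bit.
\end{proof}

Table~\ref{t:summary} tallies the cases. They are the 36 concrete pairs classified in~\cite{svs}.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|l}
Election System & Rows of Table~\ref{t:rows} & Distinct Pairs & Search Complexity\\\hline
plurality & 1, 2 & 7 & SAT-equivalent\\
veto & 1, 2 & 7 & SAT-equivalent\\
veto & 9 & 1 & polynomial\\
approval & 1--9 & 21 & polynomial\\\hline
\end{tabular}
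\caption{The classification given by Theorem~\ref{t:concrete}.}
\label{t:summary}
\end{table}

\section{Conclusion}

We have derived the search equivalences and the concrete classification of~\cite{svs}, along with the collapses they concern, from two lemmas and one reduction. The proof shows that only the seven general pairs make any use of the solution they are handed, and all they take from it is a trap. It would be interesting to know which of the newer collapses in~\cite{axiom} also extend to search equivalences, and whether any of them needs more from the given solution.

\end{document}
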